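# The Exact Range of MAP Optimality of Morphological Filters under Two-Sided Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sidiropoulos, Baras and Berenstein showed that a union of openings, applied to the intersection of $M$ observations, is a Maximum *A Posteriori* (MAP) estimator of a uniformly distributed smooth image on a finite window, provided that the noise only adds pixels. We let the noise both add and delete pixels. Consider any prior whose support is union-closed and contains the empty image, and all signal-independent noise laws whose conditional clutter and dropout rates lie in given intervals. We give necessary and sufficient conditions for the filter to be MAP for all these laws. Under the uniform prior the conditions reduce to one threshold on the dropout rate. We then prove a dichotomy for the uniform prior, i.i.d. two-sided noise, and a rectangular structural element with both sides at least 3. Either the opening is MAP on every window, or MAP estimation is NP-hard when the window is part of the input. In the second case there is also a window on which no increasing filter is MAP.**

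*Keywords*— **Mathematical Morphology, Opening, Closing, Discrete Random Sets, MAP Optimality, Two-Sided Noise, NP-Hardness**

## I. Introduction

In a series of papers [1], [2], [3], Sidiropoulos and co-workers justified openings, closings, unions of openings and intersections of closings as MAP estimators. They model an image as a Discrete Random Set (DRS), that is, a random element of the power set $\Sigma(B)$ of a finite window $B\subset\mathbf Z^2$.

Theorem 1 of the report [3] takes $X$ uniform over the unions of translates of $W_1,\dots,W_L$, and $Y_i=X\cup N_i$, where the $N_i$ are independent and each is uniform over some collection of sets. It states that $\bigcup_l\big((\cap_iY_i)\circ W_l\big)$ is a MAP estimator of $X$. The journal version [4] also concerns images that suffer either clutter or dropouts. The proof in [3] is a monotonicity argument which works for any law of the $N_i$, so we claim no novelty for removing uniformity or independence from one-sided noise.

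That argument needs $X\subseteq\cap_iY_i$, which fails as soon as signal pixels can be lost. We show that the conclusion nevertheless survives, and we determine exactly how far.

Theorem 1 below characterizes optimality for nonuniform priors and for classes of dependent two-sided noise. It contains the MAP theorem of [3] as a special case. Theorem 2 concerns the uniform prior, i.i.d. noise and rectangular elements with sides at least 3. It shows that beyond the threshold of Theorem 1 no increasing filter is MAP on all windows, and neither is any polynomial-time algorithm unless P = NP.

## II. Background

We follow [5] for morphological terminology. Under two-sided noise, the usual morphological filters are known to be suboptimal in general. For one-dimensional runlength constraints, Sidiropoulos [6] replaced them by an exact dynamic program. For ferromagnetic Ising priors and independent noise, Greig, Porteous and Seheult [7] computed the exact MAP image by a minimum cut. We know of no earlier exact optimality region for openings under two-sided noise, and of no matching hardness result.

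Our reduction follows the pattern used for planar packing problems by Fowler, Paterson and Tanimoto [8] and by Clark, Colbourn and Johnson [9]. The additional difficulty is that the pixel weights are dictated by the noise, and every weight beyond the threshold must be handled.

Let $\Phi\subseteq\Sigma(B)$ contain $\emptyset$ and some other set, and be closed under unions. Its opening is

$$\gamma(A)=\bigcup\{S\in\Phi: S\subseteq A\}.$$

If $\Phi$ consists of the unions of translates of $W_1,\dots,W_L$ lying in $B$, then $\gamma(A)=\bigcup_l A\circ W_l$. For a single element $W$ we denote this family by $O_W(B)$. For $x\in S\in\Phi$ put

$$S_x=\gamma(S\setminus\{x\}),\qquad K=\max_{x\in S\in\Phi}|S\setminus S_x|.$$

Thus $K$ is the largest number of pixels that can be lost by deleting one pixel of a smooth image and then opening.

The signal $X$ has a prior $\pi$ with support $\Phi$. We observe $\mathbf Y=(Y_1,\dots,Y_M)$, where

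$$Y_i=(X\setminus D_i)\cup N_i$$

and the whole noise sequence $(N_i,D_i)_{i\le M}$ is independent of $X$. The filter under study is

$$\widehat X(\mathbf Y)=\gamma\big(\cap_{i=1}^MY_i\big).$$

An estimator is *MAP* if it maximizes the posterior at every observation of positive probability.

A *site* $(x,i)$ is *cluttered* if $x\in N_i$, *dropped* if $x\in D_i\setminus N_i$, and *clean* otherwise. It has *rates* $(p,q)$ if these three states have probabilities $p$, $(1-p)q$ and $(1-p)(1-q)$. Fix

$$0\le p_-\le p_+\le1,\qquad p_-<1,\qquad 0\le q_-\le q_+<1.$$

Let $\mathcal N$ be the class of noise laws under which every site, conditionally on the states of all other sites, has rates in $[p_-,p_+]\times[q_-,q_+]$. Dependence across pixels and across observations is allowed. Finally, set

$$u(p,q)=\frac{p}{p+(1-p)(1-q)},\qquad u_\pm=u(p_\pm,q_\pm).$$

The function $u$ takes values in $[0,1]$ and is nondecreasing in each argument. We use the convention $0^0=1$.

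## III. Results

*Theorem 1:* (MAP Optimality) The filter $\widehat X$ is MAP for every noise law in $\mathcal N$ if and only if

$$u_+^{M|T\setminus S|}\,\pi(S)\le\pi(T)\quad\text{for all } S\subsetneq T \text{ in }\Phi,\tag{1}$$

and

$$q_+\,\pi(S)\le u_-^{M|S\setminus S_x|-1}\,\pi(S_x)\quad\text{for all } x\in S\in\Phi.\tag{2}$$

For the uniform prior, these conditions are equivalent to

$$q_+\le u_-^{MK-1}.\tag{3}$$

*Proof:* Identify $\mathbf Y$ with the set of sites $\{(x,i):x\in Y_i\}$. Define the sets of sites $N$ and $D$ in the same way. For any set of sites $A$, let

$$\Lambda(A)=\Pr\big((A\setminus D)\cup N=\mathbf Y\big).$$

The likelihood of $S\in\Phi$ is $\Lambda(S\times\{1,\dots,M\})$, which we abbreviate to $\Lambda(S)$.

*Lemma 1:* Let $e\notin A$ be a site. If $e\in\mathbf Y$, then

$$u_-\Lambda(A\cup\{e\})\le\Lambda(A)\le u_+\Lambda(A\cup\{e\}).$$

If $e\notin\mathbf Y$, then $\Lambda(A\cup\{e\})\le q_+\Lambda(A)$.

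*Proof:* Condition on the states of the other sites, and let $(p,q)$ be the conditional rates at $e$. Whether the other sites produce their observed values does not depend on whether $e$ is added to $A$. If $e\in\mathbf Y$, the site contributes the factor $p$ for $A$ and $p+(1-p)(1-q)$ for $A\cup\{e\}$. If $e\notin\mathbf Y$, the factors are $1-p$ and $(1-p)q$. Averaging gives the claims. ∎

Assume (1) and (2), and put $Z=\cap_iY_i$. Suppose that $S\in\Phi$ contains a pixel $x\notin Z$. We claim that

$$\pi(S)\Lambda(S)\le\pi(S_x)\Lambda(S_x).\tag{4}$$

Pass from $S_x$ to $S$ by adding $n=M|S\setminus S_x|$ sites one at a time, ending with a site $(x,i)\notin\mathbf Y$. By Lemma 1, every step satisfies $u_-\Lambda(A\cup\{e\})\le\Lambda(A)$, and the last satisfies $\Lambda(A\cup\{e\})\le q_+\Lambda(A)$. Hence

$$u_-^{n-1}\Lambda(S)\le q_+\Lambda(S_x).$$

If $q_+>0$, this and (2) give (4). If $q_+=0$, then $\Lambda(S)=0$ and (4) is trivial.

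Repeating (4), we reach a member $S'\subseteq Z$ of $\Phi$ without lowering the posterior. Now $S'\subseteq T:=\gamma(Z)$, and all sites over $T$ belong to $\mathbf Y$. The monotonicity argument of [3], in the quantitative form given by Lemma 1 and (1), yields

$$\pi(S')\Lambda(S')\le u_+^{M|T\setminus S'|}\pi(S')\Lambda(T)\le\pi(T)\Lambda(T).$$

So $\widehat X$ is MAP.

For the converse we use independent sites. Given $S\subsetneq T$ in $\Phi$, assign rates $(p_+,q_+)$ to the sites over $T$ and $(p_-,q_-)$ to the rest. Let $Y_i=T$ for all $i$. Then

$$\widehat X=T,\qquad \Lambda(T)>0,\qquad \Lambda(S)=u_+^{M|T\setminus S|}\Lambda(T),$$

so optimality forces (1).

Condition (2) is trivial if $q_+=0$. Otherwise, given $x\in S\in\Phi$, assign rates $(p_-,q_+)$ to $(x,1)$ and $(p_-,q_-)$ to the rest. Let $Y_1=S\setminus\{x\}$ and $Y_i=S$ for $i\ge2$. Then

$$\widehat X=S_x,\qquad \Lambda(S)>0,\qquad \Lambda(S_x)=q_+^{-1}u_-^{M|S\setminus S_x|-1}\Lambda(S),$$

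so optimality forces (2).

For uniform $\pi$, (1) always holds and (2) is (3). ∎

For the usual filters, the constant $K$ does not grow with the window. Write $W-W=\{w-w':w,w'\in W\}$.

*Lemma 2:* For a union of openings, $K\le|\bigcup_l(W_l-W_l)|$. For a single element with $W=\mathrm{conv}(W)\cap\mathbf Z^2$, we have $K=|W-W|$ whenever $B$ contains a translate of $W-W$.

*Proof:* A pixel of $S\setminus S_x$ lies in a translate of some $W_l$ inside $S$, and that translate must contain $x$. This gives the bound.

For the equality, suppose that $W+t\subseteq W-W$. Every linear functional $\ell$ then satisfies

$$\max_W\ell+\ell(t)\le\max_W\ell-\min_W\ell,$$

that is, $\ell(-t)\ge\min_W\ell$. Hence $-t\in\mathrm{conv}(W)\cap\mathbf Z^2=W$, and so $0\in W+t$. Therefore the smooth image $S=x+(W-W)$ has $S_x=\emptyset$. ∎

When (3) fails, one might hope to restore optimality with a more elaborate filter. Call a filter $f$ *increasing* if $f(\mathbf Y)\subseteq f(\mathbf Y')$ whenever $Y_i\subseteq Y_i'$ for all $i$. Every filter built from erosions, dilations, rank-order operators, unions and intersections is increasing.

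*Theorem 2:* (Dichotomy) Fix an $r\times s$ rectangle $W$ with $r,s\ge3$, an integer $M\ge1$, and $p,q\in(0,1)$. Put $u=u(p,q)$ and $\kappa=(2r-1)(2s-1)$. Let $X$ be uniform on $O_W(B)$, and let the sites be i.i.d. with rates $(p,q)$.

If $q\le u^{M\kappa-1}$, then $(\cap_iY_i)\circ W$ is MAP on every finite window $B$. If $q>u^{M\kappa-1}$, then:

(a) Computing a MAP estimate from the input $(B,\mathbf Y)$ is NP-hard.

(b) There is a window on which no increasing filter is MAP.

(c) If in addition $q\le u^{\kappa-1}$, or if $M=1$ and $q\le u^{\kappa-2}$, then (a) holds even for square windows.

*Proof:* The first assertion follows from Theorem 1 and Lemma 2. Assume $q>u^{M\kappa-1}$ and, by symmetry, $r\ge s$. Dimensions are written as width × height. The proof has six steps.

*Step 1: Weights.* Let $n_x$ be the number of observations from which pixel $x$ is absent. Up to an additive constant, the log-likelihood of $S$ is

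$$\sum_{x\in S}\big[(M-n_x)\log(1/u)-n_x\log(1/q)\big].$$

The MAP estimates are therefore the maximizers over $O_W(B)$ of

$$F(S)=\sum_{x\in S}(1-n_x\Delta),\qquad \Delta=\frac{\log(uq)}{M\log u}.$$

We have $M\Delta>1$, and the hypothesis says that $\Delta<\kappa$.

Let $n^*\le M$ be the least integer with $\theta:=n^*\Delta>1$. Either $\theta=\Delta$ or $\theta\le2$, so $1<\theta<\kappa$. Our windows will contain two kinds of pixel. *Holes* are absent from the first $n^*$ observations only, and have weight $1-\theta$. All other pixels are present in every observation, and have weight 1.

*Step 2: Tiles.* We shall fix integers $a,b$ with $r\le a\le2r-1$ and $s\le b\le2s-1$. A *box* is an $a\times b$ rectangle. Its *core* is its central $(2r-a)\times(2s-b)$ rectangle. Every translate of $W$ inside the box contains the core.

A *tile* is a box with $m\ge1$ holes in its core and with a *notch* of $\nu\le(a-r)(b-s)$ pixels removed. The notch consists of the first $\nu$ pixels of an $(a-r)\times(b-s)$ corner rectangle, taken row by row starting from the corner. It misses the core.

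A tile is a union of translates of $W$. Indeed, measure pixel coordinates from the notched corner, starting at 0. A remaining pixel $(x,y)$ lies in the translate with corner $(\min(x,a-r),\min(y,b-s))$, and that translate misses the notch. The total weight of a tile is

$$g=ab-\nu-m\theta.$$

In the layout, each box will overlap two or three other boxes at its corners. These overlaps are called *contacts*. They are $1\times1$, except that in a box with two contacts, one may be $2\times1$ or $1\times2$.

Other corners may be overlapped by *pads*, which are $a\times b$ rectangles without holes or notch. We do not count pads as boxes. All tiles will have the same parameters $a,b,\nu,m$, of one of two types.

* *Packing type:* $0<g\le\min(r,a-1)$, with $g\le1$ if $\nu>0$. Put $z=\lceil g\rceil-1$. If $z>0$, each box gets one pad, with a $z\times1$ overlap.
* *Covering type:* $2\le g<4$, with $g<3$ if $\nu>0$. Put $d=\lfloor g\rfloor+1$ and $z=1$. Each box gets pads with $1\times1$ overlaps until its contacts and pad overlaps total $d$ pixels.

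In both types $z\le r-1$ and $z\le a-2$.

*Lemma 3:* For every $\theta\in(1,\kappa)$ there are parameters of one of these types for which the core always has at least $m$ pixels outside all overlaps.

*Proof:* Suppose first that $\theta<4$. Take $a=r$, $b=s$, $\nu=0$ and

$$m=\min\big(rs-4,\ \lceil rs/\theta\rceil-1\big).$$

Then $0<g<4$. Use the packing type if $g\le2$ and the covering type otherwise. The core is the whole box and the overlaps total at most four pixels, so there is room for the holes.

Now let $\theta\ge4$. Put $m=\lceil rs/\theta\rceil$ and $\mu=m\theta$, so that $rs\le\mu<rs+\theta$. There are three cases.

(i) Suppose that $\mu<(2r-1)s$. Take $b=s$, $\nu=0$ and $a=\lfloor\mu/s\rfloor+1=r+k$, where $1\le k\le r-1$. Then $0<g\le s\le r\le a-1$, which is of packing type.

The core has $(r-k)s$ pixels, and the pad covers at most $r-1-k$ of them. The contacts cover at most one if $k=1$, and none otherwise.

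If $k=1$, at least $(r-1)(s-1)\ge\lceil rs/4\rceil\ge m$ pixels remain. If $k\ge2$, at least $(r-k)(s-1)+1$ remain. In this case $\theta>\mu-rs\ge(k-1)s$ and $(m-1)\theta<rs$, so

$$(m-1)(k-1)\le r-1\le2(r-2)\le(s-1)(r-k)(k-1).$$

Hence $m\le(r-k)(s-1)+1$, as required.

(ii) Suppose that $(2r-1)s\le\mu<(2r-1)(s+1)$. Then $\theta>(r-1)s$, so $m\le2$. Take $b=s+1$ and $a=\lfloor\mu/b\rfloor+1$. We have $r<\frac34(2r-1)<a\le2r-1$, and $g_0:=ab-\mu$ lies in $(0,s+1]$.

If $g_0\le r$, take $\nu=0$, which gives the packing type. Otherwise $r=s$. Moreover $a=2r-1$, since $a\le2r-2$ would give $g_0\le r-2$. Take

$$\nu=\lfloor g_0\rfloor-2\le r-1=(a-r)(b-s).$$

Then $2\le g<3$, which is of covering type.

In either event the core has at least $s-1\ge2$ pixels. It avoids the border pixels of the box, and all overlaps consist of border pixels.

(iii) Suppose that $\mu\ge(2r-1)(s+1)$. Then $\mu>2rs$, which forces $m=1$ and $\mu=\theta$. Take $a=2r-1$ and $b=\lfloor\theta/a\rfloor+1$, so that $s+2\le b\le2s-1$. Take

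$$\nu=\lceil ab-\theta\rceil-1\le2(r-1)\le(a-r)(b-s).$$

Then $0<g\le1$, which is of packing type. The core is nonempty and again avoids the border. ∎

*Step 3: Layout.* We use three known facts.

1. Maximum independent set, or equivalently minimum vertex cover, is NP-hard on planar graphs of maximum degree 3 [10]. We may assume minimum degree 2, by repeatedly selecting a vertex of degree at most 1 and deleting it together with its neighbor, if any.
2. Such a graph can be drawn, in polynomial time, in a square grid of polynomial size, with its edges as internally disjoint grid paths [11], [12].
3. Inserting two vertices into an edge raises the independence number by exactly one [13].

Let $G_0$ be such a graph. From now on, pixels are closed unit squares, so rectangles that merely touch are said to meet. The box at *position* $(i,j)$ is

$$\big((a-1)i,(b-1)j\big)+[0,a]\times[0,b].$$

Since $a,b\ge3$, boxes whose positions differ by at least 2 in some coordinate are disjoint. Integer positions with $i+j$ even are called *cells*. Boxes at distinct cells meet only if the cells are diagonal neighbors, and then they share one pixel.

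Put $\sigma=a+b-2$ and $H=2\sigma+10$. Map the grid drawing of $G_0$ by

$$(x,y)\mapsto\big(H(x+y),H(x-y)\big).$$

The images of the grid points used by the drawing are called *hubs*. Each unit segment becomes a *run* of $H$ diagonal steps between two hubs. A run is a diagonal of an $H\times H$ square, and different runs have different squares. Put a box at every cell of every run.

For each edge of $G_0$, modify exactly one of its runs. Replace its middle $2\sigma$ steps by $2\sigma+1$ steps, and shorten the 2nd, 4th, …, $2\sigma$-th of these by one pixel. Shorten $a-1$ of them horizontally and $b-1$ of them vertically. The total displacement is unchanged. Each shortened step creates a $2\times1$ or $1\times2$ contact.

Any two consecutive steps have full length in at least one common coordinate. Hence nonconsecutive boxes of a run remain disjoint. Also, the position of every non-hub box is at distance at least 1 from the boundary of its run's square. Hence non-hub boxes of different runs are disjoint.

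Let $G$ be the intersection graph of the boxes. It is obtained from $G_0$ by inserting an even number of vertices into each edge, and it has no cycle of length 3 or 4. Its independence number determines that of $G_0$.

*Lemma 4:* The required pads can be placed so that each pad meets boxes only in the prescribed overlaps. The overlaps of any one box are then pairwise disjoint closed corner rectangles, each of width less than $r$ and height less than $s$.

*Proof:* A pad is its box translated by $(\pm(a-z),\pm(b-1))$. Equivalently, it is a diagonally adjacent box slid horizontally toward its owner by $z-1\le a-3$ pixels. Since $2(a-1)-(a-3)>a$, a box at a cell, slid by this much, still misses the boxes at all other cells except its diagonal neighbors.

Consider a hub, placed at $(0,0)$. It takes its pads in the unused diagonal directions, and these pads meet no other box.

A neighbor $(\epsilon,\epsilon')$ of the hub, where $\epsilon,\epsilon'=\pm1$, takes its first pad from the cell $(2\epsilon,0)$. The only other box that this pad can meet is the one at $(\epsilon,-\epsilon')$. If that box is present, the two share the pad, and each has a $z\times1$ overlap with it. A second pad is needed only if $d=4$, and then $z=1$. It is taken from the cell $(0,2\epsilon')$ and is shared in the same way.

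Now consider any other box. After a translation and a reflection, it is $[0,a]\times[0,b]$ and its run goes up and to the right. Its lower right pad would be

$$[a-z,2a-z]\times[1-b,1].$$

If the outgoing contact has height 1, all later boxes of the run lie at heights at least $b-1>1$. If the incoming contact has width 1, all earlier boxes lie at abscissas at most $1<a-z$. Under these two conditions the pad misses the rest of the run.

Likewise, the upper left pad misses the rest of the run if the incoming contact has height 1 and the outgoing contact has width 1. So a box with two unit contacts can use both corners. A box with a double contact needs at most one pad, and can use one corner. The positions of these pads are at least 1 inside the run's square, so they miss all boxes outside the run.

It remains to check disjointness. Two neighbors of a box are disjoint. No pad meets two adjacent boxes. A box with two pads has $1\times1$ overlaps with them at different corners. ∎

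A notched box has at most three overlaps, so we put its notch at a free corner. The overlaps at the other corners are narrower than $r$ and shorter than $s$, so they contain no pixel of the notch. Put the holes in the cores, outside the overlaps, as Lemma 3 allows. Let $B$ be the union of all tiles and pads. This defines $(B,\mathbf Y)$ in polynomial time.

*Step 4: Translates of $W$ in $B$.*

*Lemma 5:* Every translate $T\subseteq B$ of $W$ lies in a single tile or in the union of the pads.

*Proof:* Suppose that $T$ has a pixel in a box $R$ but $T\not\subseteq R$. Then some point $\xi$ of the boundary of $R$ is interior to $T$. Points near $\xi$ outside $R$ belong to $B$, so $\xi$ lies in an overlap $C=R\cap R'$, where $R'$ is a box or a pad.

After a reflection, $C=[x_1,x_2]\times[y_1,y_2]$ is at the upper right corner of $R$. By Lemma 4, the points $(x_2,y_1)$ and $(x_1,y_2)$ lie in no third rectangle. They are therefore not interior to $B$, and so not interior to $T$.

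Assume that $\xi$ is on the right side of $C$; the case of the top side is symmetric. Since $(x_2,y_1)$ is not interior to $T$, the set $T$ lies in $\{y\ge y_1\}$. As $T$ is taller than $C$, the point $(x_2,y_2)$ is interior to $T$. Since $(x_1,y_2)$ is not, $T$ lies in $\{x\ge x_1\}$. We have shown:

$(*)$ $T\cap R$ lies in a single overlap $C=R\cap R'$, and $T$ contains both a pixel of $C$ and a pixel of $R'$ outside $C$.

Now suppose that $T$ lies in no box. If $R'$ were a box, then $(*)$ applied to $R'$ would confine $T\cap R'$ to a single overlap of $R'$. This contradicts the second half of $(*)$ for $R$. So $R'$ is a pad. Since $R$ was arbitrary, every pixel of $T$ lies in a pad.

Finally, if $T$ lies in a box, then it lies in the corresponding tile, because the notch is not part of $B$. ∎

*Step 5: Proof of (a).* For $I\subseteq V(G)$, let $S_I\in O_W(B)$ be the union of all pads and of the tiles in $I$. Given $S\in O_W(B)$, let $I(S)$ be the set of tiles having a hole in $S$.

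A translate of $W$ inside a tile contains all the holes of that tile. By Lemma 5, it follows that $S\subseteq S_{I(S)}$ and that these two sets contain the same holes. Hence $F(S)\le F(S_{I(S)})$. So if $S$ is a MAP estimate, $I(S)$ maximizes

$$E(I):=F(S_I)-F(S_\emptyset)=\sum_{v\in I}(g-z_v)-\sum_{\text{edges } e\subseteq I}t_e.$$

Here $z_v$ counts the pixels of tile $v$ covered by pads, and $t_e\in\{1,2\}$ is the size of contact $e$.

In the packing type, $g-z_v$ is a constant $h\in(0,1]$. Deleting an endpoint of an edge inside $I$ does not decrease $E$. So any maximizer can be pruned to an independent maximizer. Since $E(I)=h|I|$ on independent sets, the result is a maximum independent set.

In the covering type, $z_v=d-\sum_{e\ni v}t_e$. With $c=d-g\in(0,1]$ we get

$$E(I)=\sum_{e:\ e\cap I\ne\emptyset}t_e-c|I|.$$

Adding an endpoint of an uncovered edge does not decrease $E$. So any maximizer can be extended to a minimum vertex cover.

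In both types, a MAP estimate gives the independence number of $G_0$ in polynomial time. This proves (a).

*Step 6: Proofs of (b) and (c).* Take any nonempty $G_0$, and let $f$ be a MAP filter on the resulting window. Since $E(\{v\})>0$ for every $v$, the estimate $f(\mathbf Y)$ contains the holes of some tile $v$.

Enlarge $\mathbf Y$ to $\mathbf Y'$ by filling the holes of all other tiles, and let $F'$ be the new objective. Any $S\in O_W(B)$ containing a hole of $v$ contains them all, so

$$F'(S)\le F'(B)=F'\big(S_{V(G)\setminus\{v\}}\big)+g-z_v-\sum_{e\ni v}t_e.$$

The quantity $g-z_v-\sum_{e\ni v}t_e$ is at most $h-2$ in the packing type, and equals $-c$ in the covering type. It is negative in both. So $f(\mathbf Y')$ contains no hole of $v$, and $f$ is not increasing. This proves (b).

For (c), enclose $B$ in a square $B'$ of polynomial size. Let the pixels of $B'\setminus B$ be absent from all observations. Each has weight $-\log q/\log u$. We show that replacing $S\in O_W(B')$ by $S_x$, for $x\in S\setminus B$, never decreases $F$. Repeating this turns a MAP estimate on $B'$ into one on $B$, which proves (c).

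The removed pixels lie in $x+(W-W)$, a set of $\kappa$ pixels. If $q\le u^{\kappa-1}$, then $x$ has weight at most $-(\kappa-1)$, while the other removed pixels have total weight at most $\kappa-1$. So $F$ does not decrease.

If $M=1$ and $u^{\kappa-1}<q\le u^{\kappa-2}$, then $\theta\in[\kappa-1,\kappa)$. Case (iii) of Lemma 3 gives tiles without notches or pads. Suppose that the four side neighbors of $x$ were all in $B$. A box containing two of them would contain $x$, so they would lie in four distinct boxes. These boxes would form a 4-cycle in $G$, which is impossible. Hence at most $\kappa-2$ pixels of positive weight are removed, while $x$ has weight at most $-(\kappa-2)$. Again $F$ does not decrease. ∎

*Remark:* Symmetric noise with flip probability below $1/2$ has $q=u$, so it always falls on the hard side. In particular, for rectangles with sides at least 3, it is NP-hard to find a member of $O_W(B)$ nearest to a given image in Hamming distance, when $B$ is part of the input.

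Two further theorems follow by complementation within $B$. The observations are now $Y_i=(X\cup D_i)\setminus N_i$, so that

$$B\setminus Y_i=\big((B\setminus X)\setminus D_i\big)\cup N_i.$$

Let $\varphi(A)=B\setminus\gamma(B\setminus A)$ be the closing dual to $\gamma$.

*Theorem 3:* Let $B\setminus X$ have prior $\pi$ with support $\Phi$. Then $\varphi(\cup_iY_i)$ is MAP for every noise law in $\mathcal N$ if and only if (1) and (2) hold.

*Theorem 4:* Let $B\setminus X$ be uniform on $O_W(B)$, with $W$ and the noise as in Theorem 2. If $q\le u^{M\kappa-1}$, then $\varphi(\cup_iY_i)$ is MAP on every finite window. Otherwise (a), (b) and (c) hold.

## IV. Discussion

We comment on Theorems 1 and 2; the dual statements are analogous.

The admissible dropout rate does not shrink to zero as the window grows, but it can be small. For the $3\times3$ square and $M=1$, the condition is $q\le u^{24}$. This allows $q$ up to about $6\times10^{-8}$ when $p=1/2$, and up to about $0.10$ when $p=0.9$. Theorem 2 shows that outside this region exact MAP estimation is itself intractable, so the restriction cannot be removed by choosing a better filter.

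Some dependence on $M$ is unavoidable. For i.i.d. sites with $q>0$ and $p<1$, the set $\cap_{i\le M}Y_i$ is almost surely empty for large $M$. The strong consistency proved in [3] therefore does not extend to this filter under such noise, and we make no new claim about consistency.

Theorem 2 is a worst-case statement about exact optimization. Its windows have irregular shapes, except in the range (c), which includes the dropout rates immediately beyond the threshold. We have not proved hardness on square windows for the whole range. Nor have we proved it for rectangles with a side of length 2, or for nonrectangular elements. Theorem 1 has none of these restrictions.

### A. Some Special Cases

• *Arbitrary union noise.* Take $p_-=0$, $p_+=1$ and $q_\pm=0$. Every joint law of $N_1,\dots,N_M$ is then allowed, and (2) is void. The filter is MAP for all these laws exactly when $\pi$ is nondecreasing on $\Phi$. The uniform prior gives Theorem 1 of [3].

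• *Structured clutter on top of salt-and-pepper noise.* Start from i.i.d. sites with rates $(p,q)\in(0,1)^2$. Superimpose an independent sequence of clutter DRS's with any joint law, such as the particle systems considered in [3]. Given this clutter, each site has rates $(p,q)$ or $(1,q)$. The resulting law therefore belongs to the class with $p_-=p$, $p_+=1$ and $q_\pm=q$. Under the uniform prior, the filter remains MAP for $q\le u(p,q)^{MK-1}$. The structured clutter does not lower the threshold.

• *A Boolean signal.* Form $X$ by including each translate of each $W_l$ in $B$ independently with probability $\lambda\in(0,1)$. This prior is in general not uniform.

Given $S\subsetneq T$ in $\Phi$, fix at most $|T\setminus S|$ translates inside $T$ that cover $T\setminus S$, each of them meeting it. Adding these translates maps the configurations producing $S$ injectively to configurations producing $T$. Hence

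$$\pi(T)\ge\min\{1,\lambda/(1-\lambda)\}^{|T\setminus S|}\,\pi(S).$$

Without dropouts we have $u_+=p_+$. The filter is then MAP as soon as $p_+^M\le\lambda/(1-\lambda)$, on every window and for dependent clutter. If $\lambda\ge1/2$, it is MAP for all union noise.

## V. Conclusions

The MAP interpretation of openings and closings extends beyond one-sided noise and uniform priors. For the noise classes considered here, it holds precisely under conditions (1) and (2). For the uniform prior, i.i.d. two-sided noise and rectangular elements with sides at least 3, the resulting threshold is also a boundary of computational complexity. On one side a single opening is optimal on every finite window. On the other, MAP estimation over arbitrary finite windows is NP-hard.
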